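# Shuffle-Stable Confidence Intervals: How Much Must Betting Depend on the Order of the Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betting intervals for a bounded mean are valid under martingale dependence, but the tightest ones change when the sample is shuffled. The known order-invariant intervals of optimal width need independence. We determine how much dependence on the order is necessary. A martingale-valid bound can have the Gaussian width and return the same value on all but a fraction $e^{-r}$ of the orderings of every sample if and only if $r=o(n)$. For $\log n\ll r\ll n$, we find the price with its sharp constant. The Gaussian quantile must be raised by $(1+o(1))\sqrt{\rho\,\frac rn\log\frac nr}$ in a local worst-case sense, where $\rho$ is the kurtosis minus the squared skewness minus one. This is attained by the Wald bound after one chi-square check on the order. For full invariance, the attainable widths, as functions of the variance, are exactly the time-uniform boundaries of Brownian motion.

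## 1 Introduction

Let $X_1,\dots,X_n\in[0,1]$ satisfy

$$\mathbb E[X_i\mid X_1,\dots,X_{i-1}]=\mu\quad\text{for all } i. \tag{1}$$

We want a lower bound $l$ with $\mathbb P\{l>\mu\}\le\delta$. Applying it also to the variables $1-X_i$ gives an equal-tailed interval of level $1-2\delta$. Throughout, $\delta\in(0,1/2)$ is fixed and $z=\Phi^{-1}(1-\delta)$. For i.i.d. data with variance $\sigma^2$, the benchmark distance from the sample mean to $l$ is $z\sigma/\sqrt n$.

The best methods under (1) bet on the observations one at a time. STaR-Bets, by Voráček and Orabona [18], recomputes each bet from the current wealth and the remaining time, so its output depends on the order. In an appendix, its authors fix one sample, shuffle it a thousand times, and plot the spread of the resulting bounds. We ask how much of this spread is unavoidable. Could a bound with the same guarantee give one answer on every shuffle, or on nearly every shuffle, and at what cost in width?

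**Contributions.** Suppose that, for every sample, the bound takes a single value on all but a fraction $e^{-r}$ of the orderings.

- For $\log n\ll r\ll n$, we give an algorithm and a matching lower bound for the cost of this requirement, including the constant (Theorem 4).
- We deduce a threshold. If $r=o(n)$, the distance $z\sigma/\sqrt n$ is attainable at all distributions. Otherwise $C\sigma/\sqrt n$ is unattainable for every constant $C$ (Corollary 5).
- We characterize the functions of the variance that a fully order-invariant bound can attain. Exempting a fraction $2^{-n}$ of the orderings gains nothing (Theorem 2).

## 2 Related Work

Waudby-Smith and Ramdas [19] developed variance-adaptive betting intervals, and Voráček and Orabona [18] tightened them by recalculating the target. Martinez-Taboada and Ramdas [11] then attained the Gaussian width under (1). All three methods depend on the order.

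Under independence, invariance is free to first order. Gaffke's interval [6], proved valid in [17], is order-invariant and has the Gaussian width [13]. The same holds for Orabona's leave-one-out bets [14]. One can also average the wealth over orderings [19], but reordering does not preserve (1). The final wealth of a universal portfolio [15] is both invariant and valid under (1), and it gives a wider interval. Our algorithm has the validity and limiting width of [11], together with the invariance of [13, 14] outside an exceptional set of orderings. We prove that this set cannot be removed.

Several ingredients are borrowed. Treating variance as time is standard for martingale bounds [9], and Lemma 1 is an optional stopping argument of this kind. The Gaussian pivot in Appendix A uses the variance-spending weights of Fisher [5] and Hadad et al. [7], a close relative of the recalculation in [11, 18]. Martingales that change their behavior near a threshold appear in Bolthausen's lower bounds [2]. Berry–Esseen bounds for self-normalized martingales [4] need the total conditional variance to be near a deterministic constant, which (1) does not provide. To our knowledge, the trade-off between width and the fraction of exceptional orderings has not been studied.

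## 3 A Reordering Game

An opponent produces $n$ outcomes with conditional mean zero, and wins if we declare the mean positive.

**Scenario 1, fair tosses:** Every outcome is $\pm1$. The opponent has no choices, and the binomial test is valid and order-invariant.

**Scenario 2, tosses and passes:** The opponent may also pass, which produces a $0$. Suppose we reject when the sum exceeds $z\sqrt{\text{number of tosses}}$. The opponent tosses until this happens and then passes to the end. By the law of the iterated logarithm, this wins with probability tending to one. An order-invariant test cannot see that all the passes came last.

**Scenario 3, a veto:** We may now refuse to reject on a fraction $e^{-r}$ of the orderings. This catches a long final run of passes. The opponent can still vary the rate of passing slightly, provided the resulting order is not much less likely than $e^{-r}$ under shuffling.

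Section 4 develops Scenario 2, and Section 5 solves Scenario 3.

## 4 Stable Confidence Bounds

**Definition 1.** A Borel function $l_n:[0,1]^n\to\mathbb R$ is *valid* if $\mathbb P\{l_n(X)>\mu\}\le\delta$ for every $\mu$ and every law satisfying (1). For $\eta<1/2$, it is *$\eta$-stable* if, for every $x$, it takes one value $l_n^\circ(x)$ on at least a fraction $1-\eta$ of the $n!$ orderings of $x$. It is *order-invariant* if it is $0$-stable.

**Definition 2.** A sequence $(l_n)$ has *margin at most $b$* at a law $P$ if $\sqrt n(\bar X-l_n)\le b+o_{\mathbb P}(1)$ for i.i.d. data from $P$. It is *efficient* at $P$ if this holds with $b=z\sigma$, where $\sigma^2$ is the variance of $P$.

Every bound obtained by sequential betting is valid, so our lower bounds cover all such algorithms. Conversely, betting strategies dominate the tests that are valid under (1) [3]. We therefore work with valid bounds directly.

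Below, $B$ is a standard Brownian motion and $H$ is the binary entropy in nats.

**Lemma 1 (Padding).** Let $P$ have mean $\mu$ and variance $\sigma^2$. Let $P^\theta$ draw from $P$ with probability $\theta$ and return $\mu$ otherwise. Let $0<\theta_1<\dots<\theta_k\le1$, and let $(l_n)$ be valid and $\eta_n$-stable, with margin at most $b_i$ at $P^{\theta_i}$. Suppose that, along a subsequence, either $\eta_n\le2^{-n}$, or $\eta_n\le e^{-c_0n}$ with $c_0>\max_iH(\theta_i)$. Then

$$\mathbb P\{\exists i:\ B_{\theta_i\sigma^2}>b_i\}\le\delta .$$

*Proof.* Draw $Y_1,\dots,Y_n$ i.i.d. from $P$. Independently draw $n$ uniform variables on $[0,1]$, and let $N_i$ count those below $\theta_i$. Put

$$X^i=(Y_1,\dots,Y_{N_i},\mu,\dots,\mu).$$

Let $\iota$ be the first $i$ with $l_n(X^i)>\mu$, or $k$ if there is none. The event $\{N_\iota<t\}$ is determined by the counts and $Y_1,\dots,Y_{t-1}$. Hence $X^\iota$ satisfies (1), and

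$$\mathbb P\{\exists i:\ l_n(X^i)>\mu\}\le\delta .$$

Given $N_i$, the law of $X^i$ is invariant under a group of $N_i!\,(n-N_i)!$ permutations. Averaging over this group gives

$$\mathbb P\{l_n(X^i)\ne l_n^\circ(X^i)\mid N_i\}\le\binom n{N_i}\eta_n,$$

which tends to zero in probability under either assumption. A uniform shuffle of $X^i$ is an i.i.d. sample from $P^{\theta_i}$, and on it $l_n=l_n^\circ$ with probability at least $1-\eta_n$. Therefore $\sqrt n(\bar X^i-l_n(X^i))\le b_i+o_{\mathbb P}(1)$.

Finally, $(\sqrt n(\bar X^i-\mu))_i$ converges in law to $(B_{\theta_i\sigma^2})_i$. The portmanteau theorem gives the claim. ∎

### 4.1 Order-Invariant Bounds

Although $n$ is fixed, an order-invariant bound pays the price of a confidence sequence, with the variance in the role of time.

**Theorem 2.** Let $A$ be a nonempty relatively closed subset of $(0,1/4]$, let $b:A\to\mathbb R$ be continuous, and let $0\le\eta_n\le2^{-n}$. There is a valid $\eta_n$-stable sequence with margin at most $b(\sigma^2)$ at every law with $\sigma^2\in A$ if and only if

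$$\mathbb P\{\exists v\in A:\ B_v>b(v)\}\le\delta .$$

*Proof.* For necessity, apply Lemma 1 with $P=\mathrm{Bernoulli}(1/2)$ and $\theta_i=4v_i$. Let the finite set $\{v_i\}$ increase to a dense subset of $A$.

For sufficiency, fix a small $\kappa>0$ and put $A_\kappa=A\cap[\kappa,1/4]$. The variable $Z=\max_{v\in A_\kappa}(B_v-b(v))$ is $B_\kappa$ plus an independent variable, so it has a positive density. Thus $\mathbb P\{Z\ge\kappa\}<\mathbb P\{Z>0\}\le\delta$. By path continuity, there is $\zeta>0$ with

$$\mathbb P\{B_u\ge b(v)+\kappa\text{ for some }v\in A_\kappa,\ |u-v|\le2\zeta\}<\delta .$$

With $s^2$ the empirical variance, define the order-invariant bound

$$l_n=\bar x-n^{-1/2}\big(\kappa+\min\{b(v):v\in A_\kappa,\ |v-s^2|\le\zeta\}\big),$$

and set $l_n=0$ if there is no such $v$. Proposition 6(i) in Appendix A represents $\sqrt n(\bar X-\mu)$ as $B_T$, with $\mathbb E(T-s^2)^2=O(1/n)$ uniformly under (1). So $l_n$ is valid for large $n$.

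Now let $\kappa\to0$ so slowly that validity is kept and $\zeta\sqrt n\to\infty$, and use $l_n=0$ for the initial values of $n$. The margin is then at most $b(\sigma^2)$ whenever $\sigma^2\in A$. ∎

For example, consider the smallest $C$ for which the margin $C\sigma$ is attainable on $\sigma^2\in[v_0,v_1]$. It is the $(1-\delta)$-quantile of $\max_{1\le u\le v_1/v_0}B_u/\sqrt u$, which is Pocock's constant [16] for continuous monitoring. It equals $z$ only when $v_0=v_1$.

The loss of efficiency does not need an atom at the mean. The next statement applies, for instance, to any two distinct beta laws with the same mean.

**Proposition 3.** Let $P_1,P_2$ have mean $\mu$ and different variances. Suppose that their common part $P_1\wedge P_2$ charges both $[0,\mu)$ and $(\mu,1]$. Then no valid order-invariant sequence is efficient at both.

*Proof.* There are $\theta>0$ and a nondegenerate law $R_0$ with mean $\mu$ such that $2\theta R_0\le P_1\wedge P_2$. Write $P_i=\theta R_0+(1-\theta)R_i$, and let $v=\theta\operatorname{Var}(R_0)<\sigma_i^2$.

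Draw $\mathrm{Binomial}(n,\theta)$ observations from $R_0$. Their centered sum divided by $\sqrt n$, denoted $Z_n$, converges in law to $Z\sim\mathcal N(0,v)$. Completing the sample from $R_i$ gives a reordered i.i.d. sample from $P_i$. If $(l_n)$ is efficient at $P_i$, then for every half-line $J$,

$$\liminf\mathbb P\{Z_n\in J,\ l_n>\mu\}\ge\mathbb E[f_i(Z)\mathbf 1_{Z\in J}],\qquad f_i(x)=\Phi\Big(\frac{x-z\sigma_i}{\sqrt{\sigma_i^2-v}}\Big).$$

Here $\mathbb Ef_i(Z)=\delta$, and $f_1,f_2$ cross exactly once. Complete from $R_1$ when $f_1(Z_n)\ge f_2(Z_n)$, and from $R_2$ otherwise. This process satisfies (1), and its limiting error is at least $\mathbb E\max_if_i(Z)>\delta$. ∎

## 5 The Checked Wald Algorithm

For a law $P$ with variance $\sigma^2>0$, define

$$\rho(P)=\sigma^{-4}\min_{\alpha,b}\mathbb E(X^2-\alpha-bX)^2=\text{kurtosis}-\text{skewness}^2-1 .$$

It vanishes exactly on two-point laws, as in Scenario 1. For a sample $x$, let $\bar x$, $s^2$ and $\hat\rho$ be the mean, the variance and the value of $\rho$ of its empirical law. We aim for $e^{-r}$-stability, where

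$$r/\log n\to\infty,\qquad c=r/n\to0,\qquad L=\log(1/c),\qquad \varepsilon=\sqrt{cL}. \tag{2}$$

We start with a heuristic, which the proofs do not rely on. Rescale time to $[0,1]$, and let the opponent change the variance at time $t$ by a relative amount $e(t)$. With the mean held fixed, this costs about $n\int e^2/(2\rho)$ in relative entropy. Escaping the veto therefore requires $\int e^2\le2\rho c$. Under such changes, the $t$-statistic is approximately

$$N-\frac12\int\frac{e(t)\beta(t)}{t(1-t)}\,dt,$$

where $N$ is standard normal and $\beta$ is an independent Brownian bridge. Over $[c,1-c]$, the integral of $\beta(t)^2/(t(1-t))^2$ is close to $2L$, with half coming from each end of the sample. By Cauchy–Schwarz, the opponent gains at most $\frac12\sqrt{2\rho c}\sqrt{2L}=\sqrt\rho\,\varepsilon$.

This suggests checking the variance on blocks that shrink geometrically toward both ends. Set

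$$a=c\sqrt L,\qquad\gamma=L^{-1/8}+(L/r)^{1/4},\qquad K=\lceil2\log(1/a)/\gamma\rceil .$$

For $0\le j\le K$, let $t_j$ be the multiple of $1/n$ nearest to $ae^{j\gamma}/(1+ae^{j\gamma})$. Put $t_{-1}=0$, $t_{K+1}=1$ and $d_j=t_j-t_{j-1}$. Block $j$ consists of the indices in $(nt_{j-1},nt_j]$.

> **Algorithm 1: Checked Wald**
>
> **Require:** $x\in[0,1]^n$, $\delta$, $r$, and a tolerance $\kappa>0$.
>
> 1. If $s<\kappa$, return $0$.
> 2. Regress $x_i^2$ on $(1,x_i)$ by least squares. Let $\bar y_j$ be the mean residual in block $j$.
> 3. If $\sum_{j=0}^{K+1}d_j\bar y_j^2>2c(\hat\rho+\kappa)s^4$, return $0$.
> 4. Otherwise return $\bar x-\dfrac s{\sqrt n}\big(z+\varepsilon\sqrt{\hat\rho+3\kappa}\big)$.

The order affects the output only through the check in Step 3.

**Theorem 4.** Assume (2).

**(a)** For every $\kappa>0$ there is $n_0$ such that Algorithm 1 is valid and $e^{-r}$-stable for all $n\ge n_0$. On every sample with $s\ge\kappa$,

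$$l_n^\circ(x)=\bar x-\frac s{\sqrt n}\left(z+\sqrt{(\hat\rho+3\kappa)\,\frac rn\log\frac nr}\right).$$

**(b)** Let $(l_n)$ be any valid sequence, $\mathcal U$ any weak neighborhood of a law $P$, and $0<\lambda<\sqrt{\rho(P)}$. For all large $n$, there is a sample with empirical law in $\mathcal U$ such that

$$l_n<\bar x-\frac s{\sqrt n}\left(z+\lambda\sqrt{\frac rn\log\frac nr}\right)$$

on more than a fraction $e^{-r}$ of its orderings. If $l_n$ is $e^{-r}$-stable, the inequality therefore holds for $l_n^\circ$.

Appendix A contains the proof. Part (b) assumes nothing beyond validity, so it limits the outcome of the shuffling experiment of [18] for every betting algorithm.

**Corollary 5.** For a sequence $\eta_n\in[0,1/2)$, the following are equivalent.

1. $\log(1/\eta_n)=o(n)$.
2. Some valid $\eta_n$-stable sequence is efficient at every law with $\sigma>0$.
3. For some finite $C$, some valid $\eta_n$-stable sequence has margin at most $C\sigma$ at every law with $\sigma>0$.

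*Proof.* Assume 1, and take $r=\max\{\log(1/\eta_n),\sqrt n\}$ in Theorem 4(a). Let $\kappa_n\to0$ so slowly that $n\ge n_0(\kappa_n)$, returning $0$ for the initial values of $n$. For i.i.d. data we have $s\to\sigma$, $\hat\rho\to\rho$ and $\mathbb P\{l_n\ne l_n^\circ\}\le e^{-r}$. This gives 2, and 2 implies 3.

Suppose that 3 holds and 1 fails, so that $\eta_n\le e^{-c_0n}$ along a subsequence for some $c_0>0$. Choose $\theta_0\in(0,1/2)$ with $H(\theta_0)<c_0$. Apply Lemma 1 to finite sets increasing to a dense subset of $(0,\theta_0]$. Brownian scaling gives

$$\mathbb P\{\exists\theta\le\theta_0:\ B_\theta>C\sqrt\theta\}\le\delta .$$

By the law of the iterated logarithm at zero, this probability is one, a contradiction. ∎

In particular, the margin $\sigma\sqrt{2\log(1/\delta)}$ proved for the Bets algorithm in [18] is out of reach for every valid order-invariant bound.

**Conclusions:** Under martingale dependence, a margin proportional to $\sigma$ forces dependence on the order. This dependence can be confined to a fraction $e^{-o(n)}$ of the orderings, and Theorem 4 gives the exact cost. We have not made $n_0$ explicit or run experiments, so Algorithm 1 shows attainability and is not tuned for small samples. Our lower bounds concern the distance from the sample mean to each endpoint. The sharp constant for expected length, with only the total error of the two tails constrained, remains open.

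## A Proof of Theorem 4

We first collect three cited results and prove three lemmas. Both parts of the theorem rest on Lemma 9.

Throughout, $n$ is large. Constants $C$ and the bounds behind $O(\cdot)$ and $o(\cdot)$ are deterministic. They may depend on fixed parameters and on the sequence $r$, but are uniform in the sample, the block index and the law in (1). An event is *negligible* if its probability is $o(\varepsilon)$. We write $\bar\Phi=1-\Phi$ and $\varphi=\Phi'$.

Put $k_j=1-t_j$ and $p_j=t_jk_j$. Since $\gamma\to0$ and $n\gamma a\ge rL^{3/8}$, rounding does not affect the following relations, where $1\le j\le K$:

$$t_0\sim k_K\sim a,\qquad d_j\sim\gamma p_j,\qquad p_{j-1}\sim p_j,\qquad K\sim2L/\gamma,\qquad\sqrt{c/p_j}=O(L^{-1/4})=o(\gamma).$$

The choice of $\gamma$ also gives

$$L\ll K\ll\sqrt{rL}\ll r\ll\min_{0\le j\le K+1}nd_j. \tag{3}$$

In particular, $e^{-K}$, $K/\sqrt n$ and $\sqrt c$ are all $o(\varepsilon)$. For a vector indexed by the blocks, let $\|f\|^2=\sum_{j=0}^{K+1}d_jf_j^2$. For a sequence $\zeta_1,\dots,\zeta_n$, let $[\zeta]$ be its vector of block means.

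**Proposition 6 (Cited results).**

**(i) Skorokhod embedding** [8, Appendix I]. Martingale differences $Y_i\in[-1,1]$ can be realized as $Y_i=\sqrt n(B_{T_i}-B_{T_{i-1}})$. Here $B$ is a Brownian motion in some filtration, and $0=T_0\le T_1\le\dots\le T_n$ are stopping times. The variables $\zeta_i=n(T_i-T_{i-1})-Y_i^2$ are martingale differences. Each $n(T_i-T_{i-1})$ is conditionally dominated by the Brownian exit time from $[-1,1]$, so for an absolute constant $C$,

$$\mathbb E[e^{\theta\zeta_i}\mid\text{past}]\le e^{C\theta^2}\quad\text{for }|\theta|\le1/C. \tag{4}$$

**(ii) Permutation Bernstein inequality** [1, Theorem 6]. Let $y_1,\dots,y_n\in[-1,1]$ have empirical mean $0$ and empirical variance $v$. Let $\pi$ be a uniform permutation, and let $\sum\alpha_i^2=1$. For a sequence $\epsilon_n=O(\log n/n)$, with probability at least $1-e^{-x}$,

$$\sum_i\alpha_iy_{\pi(i)}\le\sqrt{2(v+4\epsilon_n)(1+\epsilon_n)x}+\tfrac23(1+\epsilon_n)\,x\max_i|\alpha_i| .$$

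**(iii) Quantile coupling** [10, 12]. Let $F$ be the distribution function of a sum of $k$ i.i.d. centered variables in $[-1,1]$, each of variance $v\ge v_0>0$. For a standard normal $\xi$,

$$|F^{-1}(\Phi(\xi))-\sqrt{kv}\,\xi|\le C(v_0)(1+\xi^2).$$

Part (iii) is usually stated for $|\xi|$ below a small multiple of $\sqrt k$. Outside that range it is immediate, because the sum lies in $[-k,k]$.

We will use the following fact twice. The quantity $\sqrt n\|[\zeta]\|$ is the Euclidean norm of $(\sqrt{nd_j}\,[\zeta]_j)_j$. Taking an $h$-net of the unit sphere of $\mathbb R^{K+2}$ gives

$$\sqrt n\,\|[\zeta]\|\le(1-h)^{-1}\max_\alpha\sum_i\alpha_i\zeta_i. \tag{5}$$

The maximum is over at most $(3/h)^{K+2}$ fixed unit vectors that are constant on blocks. By (3), they satisfy $\max_i|\alpha_i|=o(r^{-1/2})$.

**Lemma 7.** If martingale differences $\zeta_i$ satisfy (4), then $\|[\zeta]\|=o(\sqrt c)$ outside a negligible event.

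*Proof.* Use (5) with $h=1/2$. Since $\sqrt K\max_i|\alpha_i|\to0$, Chernoff's bound with parameter $\sqrt K$ gives

$$\mathbb P\Big\{\sum_i\alpha_i\zeta_i>x\sqrt K\Big\}\le e^{(C-x)K}.$$

For a large constant $x$, a union bound gives $\|[\zeta]\|\le2x\sqrt{K/n}=o(\sqrt c)$ with probability at least $1-e^{-K}$. ∎

Now let $B$ be a Brownian motion in a filtration $(\mathcal G_u)$. Let $0=\tau_{-1}\le\tau_0\le\dots\le\tau_{K+1}=T$ be finite stopping times with $\mathbb E\tau_0\le t_0$. Define the block variances, their running averages, the relative forecast errors for $j\ge1$, and the energy:

$$w_j=\frac{\tau_j-\tau_{j-1}}{d_j},\qquad\hat w_j=\frac{\tau_j}{t_j},\qquad e_j=\frac{w_j}{\hat w_{j-1}}-1,\qquad\mathcal E=\sum_{j=1}^{K+1}d_je_j^2 .$$

Set $\mathcal E=\infty$ if $\tau_0=0$.

**Lemma 8.** Fix $M$. Suppose that $T>0$ and that either $\mathcal E$ or $\|w/T-1\|^2$ is at most $Mc$. Then

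$$\hat w_j/T=1+O\big(\sqrt{c/t_j}\big),\qquad\|w/T-1\|^2=(1+o(1))\,\mathcal E,\qquad e_j=o(1).$$

*Proof.* If $\|w/T-1\|^2\le Mc$, the first claim is Cauchy–Schwarz. If $\mathcal E\le Mc$, it follows from $\hat w_{K+1}=T$ and

$$\hat w_j=\hat w_{j-1}(1+d_je_j/t_j),\qquad\sum_{i>j}\frac{d_i|e_i|}{t_i}\le\Big(\mathcal E\sum_{i>j}\frac{d_i}{t_i^2}\Big)^{1/2}\le\sqrt{\frac{Mc}{t_j}}. \tag{6}$$

The second claim follows from the first and the updating formula for a weighted variance,

$$\|w-T\|^2=\sum_{j=1}^{K+1}d_j\frac{t_{j-1}}{t_j}(w_j-\hat w_{j-1})^2 .$$

The third follows from $e_j^2\le\mathcal E/d_j$ and (3). ∎

**A Gaussian pivot.** We rescale each block so that its Brownian time follows the schedule $(t_j)$. Let

$$g_0^2=\hat w_0,\qquad g_j^2=g_{j-1}^2\,\frac{1+d_je_j/t_j}{1-d_je_j/k_j}\quad(1\le j\le K). \tag{7}$$

To define these everywhere, put $g_j=g_{j-1}$ when $|e_j|>1$, and put all $g_j=1$ when $\tau_0=0$. Each $g_j$ is then positive and $\mathcal G_{\tau_j}$-measurable. Set $u_0=t_0$ and $u_{j+1}=u_j+(\tau_{j+1}-\tau_j)/g_j^2$.

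Enlarging $\mathcal G_0$ if necessary, let $W$ on $[0,t_0]$ be a $\mathcal G_0$-measurable Brownian path independent of $B_{\tau_0}$. Extend it by

$$W(u)=W(u_j)+\big(B_{\tau_j+g_j^2(u-u_j)}-B_{\tau_j}\big)/g_j,\qquad u_j\le u\le u_{j+1},$$

using the formula with $j=K$ for all $u\ge u_K$. By the Dambis–Dubins–Schwarz theorem, the increments of $W$ after $t_0$ form a Brownian motion independent of $\mathcal G_{\tau_0}$. Thus $W$ is a Brownian motion independent of $B_{\tau_0}$. Put

$$N=W(1),\qquad\beta(u)=W(u)-\min(u,1)\,N .$$

Then $N$ is standard normal and independent of $(\beta,B_{\tau_0})$. For $1\le j\le K$, write

$$\beta_j=\beta(t_j),\qquad\omega_j=\sup_{|u-t_j|\le2\gamma p_j}|\beta(u)-\beta_j|,\qquad\langle f,f'\rangle_*=\frac1{2L}\sum_{j=1}^K\frac{d_jf_jf'_j}{p_j^2},$$

and let $\|\cdot\|_*$ be the associated norm. Define the opponent's gain $\Gamma$, which Cauchy–Schwarz bounds as follows:

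$$\Gamma=-\frac12\sum_{j=1}^K\frac{d_je_j\beta_j}{p_j},\qquad|\Gamma|\le\sqrt{\mathcal EL/2}\;\|\beta\|_* . \tag{8}$$

**Lemma 9.** Fix $M$. There is a variable $\Xi\ge\|\omega\|_*+\big|\|\beta\|_*-1\big|$, independent of $N$ and with $\mathbb E\Xi=o(1)$, such that on $\{T\ge1/M,\ \mathcal E\le Mc\}$,

$$\Big|\frac{B_T}{\sqrt T}-N-\Gamma\Big|\le C\sqrt c\,|N|+\varepsilon\,\Xi. \tag{9}$$

On the same event, $|u_j-t_j|=o(\gamma p_j)$ for $0\le j\le K$.

*Proof.* **The clock.** On the event, Lemma 8 applies and (7) holds without modification. Induction using (6) and (7) gives

$$\frac{1-u_j}{k_j}=\frac{\hat w_j}{g_j^2}=\prod_{i=1}^j\Big(1-\frac{d_ie_i}{k_i}\Big),\qquad 0\le j\le K.$$

The inductive step is

$$1-u_j=\frac{k_{j-1}\hat w_{j-1}-d_jw_j}{g_{j-1}^2}=\frac{\hat w_{j-1}(k_j-d_je_j)}{g_{j-1}^2}.$$

Since $k_{i-1}\le2k_i$, we have $\sum_{i=1}^jd_i/k_i^2\le2t_j/k_j$. By Cauchy–Schwarz, the product is $1+O(\sqrt{ct_j/k_j})$. Hence $|u_j-t_j|=O(\sqrt{cp_j})=o(\gamma p_j)$.

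Let $G_j=g_j/\sqrt T$. The same estimate, Lemma 8 and (7) give

$$G_j=1+O\big(\sqrt{c/p_j}\big),\qquad G_j-G_{j-1}=(1+o(1))\frac{d_je_j}{2p_j},\qquad u_{j+1}-u_j=(1+o(1))d_{j+1}.$$

In particular, $u_K<1$ and $|u_{K+1}-1|\le a$.

**The expansion.** By construction,

$$\frac{B_T}{\sqrt T}=\frac{B_{\tau_0}}{\sqrt T}+\sum_{j=0}^KG_j\big(W(u_{j+1})-W(u_j)\big).$$

Substitute $W(u)=\min(u,1)N+\beta(u)$. The coefficient of $N$ is

$$1+O(a)+O\Big(\sqrt c\sum_{j=0}^Kd_{j+1}/\sqrt{p_j}\Big)=1+O(\sqrt c),$$

because $1/\sqrt{t(1-t)}$ is integrable. After summation by parts, the terms containing $\beta$ are

$$G_K\beta(u_{K+1})-G_0\beta(t_0)-\sum_{j=1}^K(G_j-G_{j-1})\beta(u_j).$$

We have $|\beta(u_j)-\beta_j|\le\omega_j$. By Cauchy–Schwarz, as in (8), the last term with its sign differs from $\Gamma$ by at most $C\varepsilon(\|\omega\|_*+o(1)\|\beta\|_*)$. Thus (9) holds with

$$\Xi=C\left(\|\omega\|_*+\big|\|\beta\|_*-1\big|+\frac{|B_{\tau_0}|+|\beta(t_0)|+\sup_{|u-1|\le a}|\beta(u)|}{\varepsilon}\right)+o(1),$$

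where $C\ge1$ and the last term is deterministic and nonnegative. This is a function of $(\beta,B_{\tau_0})$, so it is independent of $N$.

**The remainder.** The fraction has expectation $O(\sqrt a/\varepsilon)=O(L^{-1/4})$. Brownian scaling gives $\mathbb E\omega_j^2=O(\gamma p_j)$, so $\mathbb E\|\omega\|_*^2=O(\gamma)$. Also,

$$\mathbb E\|\beta\|_*^2=\frac1{2L}\sum_{j=1}^K\frac{d_j}{p_j}\to1 .$$

For $i\le j$, the squared correlation of $\beta_i$ and $\beta_j$ is $t_ik_j/(k_it_j)\le e^{-\gamma(j-i)/2}$. Therefore $\operatorname{Var}\|\beta\|_*^2=O(\gamma K/L^2)=O(1/L)$. Together these give $\mathbb E\Xi=o(1)$. ∎

### Proof of Theorem 4(a)

**Stability:** If $s<\kappa$, every ordering returns $0$. Suppose that $s\ge\kappa$, and let $y_i=x_i^2-\alpha-bx_i$ be the residuals. The slope $b$ is a weighted average of the sums $x_i+x_{i'}$, so $b\in[0,2]$. The function $x^2-bx$ then has oscillation at most $1$ on $[0,1]$. Hence the residuals lie in $[-1,1]$, with mean $0$ and variance $\hat\rho s^4\le1$.

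Shuffling the sample shuffles the residuals. Apply Proposition 6(ii) to each vector in (5), with $x=r+(K+2)\log(3/h)\sim r$. On all but a fraction $e^{-r}$ of the orderings,

$$\|[y]\|\le(1-h)^{-1}\sqrt{2c}\,\big(\sqrt{\hat\rho}\,s^2+o(1)\big).$$

Since $\kappa s^4\ge\kappa^5$, a small fixed $h=h(\kappa)$ makes this at most $\sqrt{2c(\hat\rho+\kappa)s^4}$ for large $n$. All these orderings pass Step 3 and return the value in Step 4.

**Validity:** Assume (1) and embed $Y_i=X_i-\mu$ by Proposition 6(i). Take $\tau_j=T_{nt_j}$, so that $\sqrt n(\bar X-\mu)=B_T$ and $\mathbb E\tau_0\le t_0$. By Lemma 7, after discarding a negligible event we have $\|[\zeta]\|+\|[Y]\|=o(\sqrt c)$. Then

$$T-s^2=\frac1n\sum_i\zeta_i+\bar Y^2=o(\sqrt c).$$

Suppose that $l_n>\mu$. The algorithm must have reached Step 4, so $T\ge\kappa^2/2$ and $\hat\rho\le\kappa^{-4}$. For some $\alpha'$ not depending on $j$,

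$$w_j=\alpha'+[y]_j+(b-2\mu)[Y]_j+[\zeta]_j .$$

As $T$ is the weighted mean of $w$, we get $\|w-T\|\le\|w-\alpha'\|\le\|[y]\|+o(\sqrt c)$. Step 3 and Lemma 8 now give $\mathcal E\le2c(\hat\rho+2\kappa)$. So Lemma 9 applies with $M=M(\kappa)$, and (8) gives

$$\Gamma\le\varepsilon\sqrt{\hat\rho+2\kappa}\,(1+\Xi).$$

On the other hand, $l_n>\mu$ implies

$$B_T/\sqrt T\ge z+\varepsilon\sqrt{\hat\rho+3\kappa}-o(\varepsilon).$$

Because $\hat\rho$ is bounded, the two square roots differ by at least $2\kappa'$ for a constant $\kappa'>0$. By (9),

$$N+C\sqrt c\,|N|\ge z+\kappa'\varepsilon-C\varepsilon\,\Xi .$$

Uniformly in $x$, we have $\mathbb P\{N+C\sqrt c|N|\ge x\}\le\bar\Phi(x)+O(\sqrt c)$. Condition on $\Xi$ and use that $\bar\Phi$ is $1$-Lipschitz:

$$\mathbb P\{l_n>\mu\}\le\bar\Phi(z+\kappa'\varepsilon)+C\varepsilon\,\mathbb E\Xi+o(\varepsilon)=\delta-\kappa'\varphi(z)\varepsilon+o(\varepsilon).$$

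This is below $\delta$ for large $n$, uniformly over the laws satisfying (1). ∎

### Proof of Theorem 4(b)

Let $P$ have mean $\mu$ and variance $\sigma^2$, and write $\rho=\rho(P)$. We may assume that $\mathcal U$ is defined by the integrals of finitely many continuous functions. Let $F$ be the set of sequences with empirical law in $\mathcal U$ and

$$l_n<\bar x-s(z+\lambda\varepsilon)/\sqrt n .$$

Suppose that the claim fails for infinitely many $n$, and consider only those $n$. By exchangeability, every i.i.d. law gives $F$ probability at most $e^{-r}$. We construct a process satisfying (1) on which $l_n$ errs with probability above $\delta$.

Fix $\lambda<\lambda_1<\lambda_2<\sqrt\rho$. Then fix $\theta\in(0,1/4)$ so small that

$$1+3\theta\le\lambda_2/\lambda_1,\qquad\lambda_1(1-4\theta)\ge\lambda+4\theta,\qquad(1+\theta)\lambda_2^2/\rho<1-2\theta. \tag{10}$$

**The opponent:** Start with a Brownian motion $B$ and an independent initial piece of $W$. We construct the stopping times and the pivot together. Put $w_0=\sigma^2$. For $1\le j\le K$, let

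$$D_j=W(u_{j-1})-zu_{j-1},\qquad e_j=-\lambda_1\sqrt{c/L}\;D_j/p_j .$$

Replace $e_j$ by $0$ if it would make $\sum_{i\le j}d_ie_i^2$ exceed $2\lambda_2^2c$. Put $e_{K+1}=0$. Define $w_j=\hat w_{j-1}(1+e_j)$ for $j\ge1$, and $\tau_j=\tau_{j-1}+d_jw_j$ for all $j$.

We always have $\mathcal E\le2\lambda_2^2c$. By (3), $e_j=o(1)$, so the $w_j$ are positive. By Lemma 8, $T$ and all $w_j$ equal $\sigma^2+o(1)$. Hence (9) holds everywhere. Each $w_j$ is known at time $\tau_{j-1}$, so the variables $\xi_j=(B_{\tau_j}-B_{\tau_{j-1}})/\sqrt{d_jw_j}$ are i.i.d. standard normal.

Let $\psi$ be the residual of $x^2$ after projection on $(1,x)$ in $L^2(P)$. It is bounded, and $\mathbb E_P\psi^2=\rho\sigma^4$. For $v$ near $\sigma^2$, define

$$dP_v=f_v\,dP,\qquad f_v=1+\frac{(v-\sigma^2)\psi}{\rho\sigma^4}.$$

This is a probability law with mean $\mu$ and variance $v$.

Generate block $j$ in two steps. Obtain its sum from $\xi_j$ by the quantile transform for $nd_j$ i.i.d. draws from $P_{w_j}$. Then draw the block from its conditional law given that sum, using fresh randomness. Given $\mathcal G_{\tau_{j-1}}$ and the earlier blocks, block $j$ is i.i.d. from $P_{w_j}$. So the data satisfy (1).

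Outside a negligible event,

$$\sqrt n(\bar X-\mu)=B_T+o(\varepsilon),\qquad s^2\le T+o(\varepsilon),\qquad\text{and the empirical law is in }\mathcal U. \tag{11}$$

For the first claim, Proposition 6(iii) bounds the difference by $Cn^{-1/2}\sum_j(1+\xi_j^2)$. This is $O(K/\sqrt n)$ with probability at least $1-e^{-K}$. The second is Lemma 7 applied to $(X_i-\mu)^2-w_{j(i)}$, where $j(i)$ is the block of $i$. The third follows from Azuma's inequality, since $f_{w_j}\to1$ uniformly.

**The gain:** We show that the event $E=\{B_T/\sqrt T\ge z+(\lambda+\theta)\varepsilon\}$ satisfies

$$\mathbb P(E)\ge\delta+\theta\varphi(z)\varepsilon-o(\varepsilon). \tag{12}$$

Put $M'=3\lambda_2+1$ and consider three cases.

*Case 1: $\Xi\le\theta$ and $z-\theta\varepsilon\le N\le z+M'\varepsilon$.* We have $D_j=\beta(u_{j-1})+(N-z)u_{j-1}$ and $|u_{j-1}-t_j|\le2\gamma p_j$. The all-ones vector satisfies $\|\mathbf 1\|_*^2=O(1/(La))$, so $\varepsilon\|\mathbf 1\|_*=O(L^{-1/4})$. Therefore

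$$\|D-\beta\|_*\le\|\omega\|_*+M'\varepsilon\|\mathbf 1\|_*\le2\theta,\qquad\|D\|_*\le1+3\theta .$$

By (10), the proposed values of $e_j$ have total energy $2\lambda_1^2c\|D\|_*^2\le2\lambda_2^2c$. So none of them was replaced by $0$, and

$$\Gamma=\lambda_1\varepsilon\langle D,\beta\rangle_*\ge\lambda_1\varepsilon\|\beta\|_*(\|\beta\|_*-2\theta)\ge\lambda_1(1-4\theta)\varepsilon\ge(\lambda+4\theta)\varepsilon .$$

By (9), $E$ occurs.

*Case 2: $\Xi\le\theta$ and $N>z+M'\varepsilon$.* By (8), $|\Gamma|\le2\lambda_2\varepsilon$. By (9), $E$ occurs.

*Case 3: $\Xi>\theta$.* By (8), $|\Gamma|\le\lambda_2\varepsilon(1+\Xi)$. By (9), $E$ occurs whenever $N\ge z+C'\varepsilon\Xi$, for a constant $C'$ depending on $\theta$.

Since $N$ is independent of $\Xi$, the three cases give

$$\mathbb P(E)\ge\bar\Phi(z-\theta\varepsilon)-\varepsilon\,\mathbb E\big[(C'\Xi+\theta)\mathbf 1_{\Xi>\theta}\big]\ge\bar\Phi(z-\theta\varepsilon)-(C'+1)\varepsilon\,\mathbb E\Xi .$$

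This proves (12).

**The opponent avoids $F$:** Let $v$ be a multiple of $1/n$ within $1/n$ of a possible value of $T$. There are at most $n$ such values, and all equal $\sigma^2+o(1)$. Define

$$\Lambda_v=\sum_{i=1}^n\log\frac{f_{w_{j(i)}}(X_i)}{f_v(X_i)} .$$

Integrating out the blocks from last to first gives $\mathbb E[\mathbf 1_F(X)e^{-\Lambda_v}]=P_v^n(F)\le e^{-r}$. Hence

$$\mathbb P\{X\in F,\ \Lambda_v\le(1-\theta)r\}\le e^{-\theta r}.$$

For $w=\sigma^2+o(1)$, the function $\Delta=f_w/f_v-1$ is uniformly $o(1)$. Under $P_v$ it has mean $0$ and variance $(1+o(1))(w-v)^2/(\rho\sigma^4)$. Taylor expansion gives

$$\mathbb E_{P_w}(f_w/f_v)^\theta=\mathbb E_{P_v}(1+\Delta)^{1+\theta}\le e^{A_n(w-v)^2},\qquad A_n=\frac{(1+o(1))\,\theta(1+\theta)}{2\rho\sigma^4}.$$

Conditioning block by block, we obtain

$$\mathbb E\exp\big(\theta\Lambda_v-A_nn\|w-v\|^2\big)\le1 .$$

When $|T-v|\le1/n$, Lemma 8 gives $n\|w-v\|^2\le(2+o(1))\lambda_2^2\sigma^4r$. By (10), $A_nn\|w-v\|^2\le\theta(1-2\theta)r$. Markov's inequality then yields

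$$\mathbb P\{\Lambda_v>(1-\theta)r,\ |T-v|\le1/n\}\le e^{-\theta^2r}.$$

Summing over $v$ gives $\mathbb P\{X\in F\}\le2ne^{-\theta^2r}$. This is $o(\varepsilon)$, because $r/\log n\to\infty$ and $\varepsilon\ge n^{-1/2}$.

**The contradiction:** When $E$ and (11) hold, $\sqrt n(\bar X-\mu)>s(z+\lambda\varepsilon)$ and the empirical law is in $\mathcal U$. If also $X\notin F$, then

$$l_n(X)\ge\bar X-s(z+\lambda\varepsilon)/\sqrt n>\mu .$$

By (12), $\mathbb P\{l_n>\mu\}\ge\delta+\theta\varphi(z)\varepsilon-o(\varepsilon)$. This exceeds $\delta$ for large $n$, which contradicts validity. ∎
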